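\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,graphicx,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\hard}{\smallskip\noindent\emph{Hardness.} }
\newcommand{\easy}{\smallskip\noindent\emph{Tractability.} }

\title{A Short Proof of the Atlas of Circuit Operations:\\
From Perfect Matchings to Entropies and Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The atlas of Vergari, Choi, Liu, Teso and Van den Broeck gives structural conditions under which operations and information-theoretic queries on circuits are tractable, and shows that they become hard when a condition is dropped. We give a short proof of the whole atlas. Every hardness result comes from one problem, counting perfect matchings, and most come from one finite-difference identity. The algorithms reduce to multiplying circuits, raising their parameters to a power, and differentiating in the exponent. The argument also strengthens several entries. For example, Shannon entropy and mutual information are \#P-hard even for structured-decomposable circuits.
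\end{abstract}

\section{Introduction}

Entropies and divergences are sums over exponentially many states, and a compact model does not by itself make them easy to evaluate. For models given as circuits, Vergari et al.~\cite{atlas} described when these quantities, and the operations they are built from, can be computed efficiently. Their main result is a pair of tables (Theorems~3.1 and~4.1 of~\cite{atlas}). Its hardness half draws on three variants of 3SAT, number partitioning, expectations of logistic regression, the Ising model, and an earlier theorem on deterministic sums. \emph{How much of this is needed?}

Take the logarithm. Let $\x$ range over the edge subsets of a bipartite graph with $m$ edges, and let $h(\x)$ count the vertices that are not covered exactly once. This function is a small sum of fully factorized terms. The difference
\[
\log_2\bigl(2+Kh(\x)\bigr)-\log_2\bigl(1+Kh(\x)\bigr)
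\]
equals $1$ on perfect matchings and lies in $[0,2/K]$ elsewhere. For $K=2^{m+3}$, its sum over $\x$ therefore rounds to the number of perfect matchings. That is the entire reduction. Differences of other orders handle quotients, real powers, entropies and most divergences in the same way.

The simplification has three parts.
(1) We derive all hardness entries from perfect matchings, whose \#P-completeness is the only hardness result we import.
(2) We replace the recursive definition of compatibility by an equivalent condition on pairs of scopes, which makes the closure properties immediate.
(3) We obtain logarithms and entropies as derivatives of powers, so no algorithm for matching supports is needed.
Sections~\ref{sec:ops} and~\ref{sec:queries} state the results, and the appendix contains the complete proofs.

\section{Circuits}

\begin{definition}[Circuit]
A \emph{circuit} $p$ over variables $\X$ is a directed acyclic graph with one output unit. An \emph{input unit} computes a function of one variable. A \emph{product unit} multiplies two or more units, its \emph{factors}. A \emph{sum unit} computes $\sum_c\theta_c\,c$ from its \emph{summands} $c$ and real weights $\theta_c$. The \emph{scope} $\phi(u)$ of a unit is the set of variables below it, and its \emph{support} is the set of states where it is nonzero. The size $|p|$ is the number of edges, taken to be at least one. A \emph{probabilistic circuit} (PC) has positive weights and nonnegative input functions, and need not be normalized.
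\end{definition}

Variables may be discrete, continuous or vector-valued. The last case covers multivariate input units over a common partition of the coordinates. As in~\cite{atlas}, powers and logarithms are restricted to the support: $0^\alpha=0$ for every $\alpha$, $\log0=0$, and $p/q=p\,q^{-1}$. Non-integer powers, logarithms and queries are applied to PCs.

\subsection{Structural Properties}

\begin{definition}[Smoothness, decomposability, determinism]
A circuit is \emph{smooth} (Sm) if the summands of each sum have equal scopes, \emph{decomposable} (Dec) if the factors of each product have disjoint scopes, and \emph{deterministic} (Det) if the summands of each sum have disjoint supports.
\end{definition}

A smooth, decomposable circuit can be integrated over any set of variables in linear time. Indeed, the integral passes through sums by linearity and through products by disjointness of scopes. A decomposable circuit can be smoothed in polynomial time by multiplying each summand by constant-$1$ input units for its missing variables. This preserves determinism.

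\begin{definition}[Compatibility]
Two smooth, decomposable circuits over $\X$ are \emph{compatible} (Cmp) if the following holds. Whenever a product $u$ of one and a product $v$ of the other have equal scopes, their factors can be regrouped as $u=u_1u_2$ and $v=v_1v_2$, where $u_i$ and $v_i$ have equal scopes and are compatible for $i=1,2$. A circuit compatible with itself is \emph{structured-decomposable} (SD).
\end{definition}

Say that two sets \emph{cross} if they intersect and neither contains the other.

\begin{lemma}[Compatibility by scopes]\label{lem:cross}
Two smooth, decomposable circuits over $\X$ are compatible if and only if no scope of one crosses a scope of the other.
\end{lemma}

A \emph{cube} over Boolean variables is a product with one factor $x_i$, $1-x_i$ or $1$ for each variable. A \emph{cube mixture} is a positively weighted sum of cubes; the constant $1$ is an example. Its only scopes are $\X$ and singletons. It is therefore SD and compatible with every smooth, decomposable circuit over $\X$. If binary products are required, bracketing all cubes alike keeps cube mixtures SD and compatible with one another.

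\subsection{Model of Computation}

The upper bounds count arithmetic operations and scope comparisons. Following~\cite{atlas}, we assume that the required products, powers, logarithms and integrals of input functions exist and are available at unit cost.

Hardness is under polynomial-time Turing reductions, so \#P-hardness implies NP- and coNP-hardness. All hard instances are PCs over Boolean variables with rational parameters written in binary. An operation is hard if it is hard to return the result as a decomposable circuit. Such a circuit can be smoothed and summed, so it suffices to show that the sum of the result over all states is hard.\footnote{Real answers and real output parameters need only be available to polynomially many bits. This suffices for summing a decomposable circuit, whose total is multilinear in its parameters and has at most exponentially many monomials. The digits of a fixed real exponent can be recovered from the oracle's answer on constant circuits. The reduction for deterministic sums compares values exactly, so there the output parameters are taken to be rational, like the inputs. Exact real arithmetic would do equally well.}

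\section{From Operations on Circuits\ldots}\label{sec:ops}

\begin{table}[ht]
\centering
\caption{\textbf{\emph{Operations.}} A property marked $+$ holds for the output when the input conditions marked $+$ for it hold. The bound $\bigO(|p|^k)$ is for fixed $k$.}
\label{tab:ops}
\resizebox{\textwidth}{!}{%
\begin{tabular}{lllll}
\toprule
Operation & Inputs & Output & Time & \#P-hard already for\\
\midrule
$\theta_1p+\theta_2q$ & any (+Dec; +SD and Cmp) & (+Dec; +SD) & $\bigO(|p|+|q|)$ & Det output from Det, SD, Cmp inputs\\
$p\,q$ & Cmp (+Det; +SD) & Sm, Dec (+Det; +SD) & $\bigO(|p||q|)$ & SD, Det inputs\\
$p^k$, integer $k\ge2$ & SD (+Det) & SD (+Det) & $\bigO(|p|^k)$ & Sm, Dec inputs, each fixed $k$;\\
 & & & & cube mixtures, $k$ given in unary\\
$p^\alpha$, real $\alpha$ & Sm, Dec, Det (+SD) & Sm, Dec, Det (+SD) & $\bigO(|p|)$ & cube mixtures, each $\alpha\notin\{1,2,\dots\}$\\
$p/q$ & Cmp, $q$ Det (+Det; +SD) & Sm, Dec (+Det; +SD) & $\bigO(|p||q|)$ & cube mixtures\\
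$\log p$ & Sm, Dec, Det & Sm, Dec & $\bigO(|p|)$ & cube mixtures\\
$\exp p$ & linear & SD & $\bigO(|p|)$ & cube mixtures\\
\bottomrule
\end{tabular}}
\end{table}

\begin{theorem}[Operations]\label{thm:ops}
Each operation in Table~\ref{tab:ops} can be performed under the listed conditions in the listed time, and is \#P-hard in the setting of the last column.
\end{theorem}

\subsection{Sums and Products}

Neither construction creates a new scope, so Lemma~\ref{lem:cross} shows that both preserve structure. Products are hard in general because an edge set is a perfect matching exactly when it covers each left vertex once and each right vertex once. Each of these two conditions has a small SD, deterministic circuit. Deterministic sums are hard because a deterministic circuit lets one count its minimizers, and the perfect matchings are the minimizers of $w+1/w$ for a fully factorized $w$.

\subsection{Powers, Logarithms and Exponentials}

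For deterministic $p$, one graph computes $p^t$ for every $t$. Setting $t=-1$ gives quotients, and differentiating at $t=0$ gives the logarithm. Without determinism, the reduction in the introduction applies to every function that has a derivative of the form $ct^{-\beta}$ with $c\ne0$ and $\beta>0$ (Lemma~\ref{lem:diff}). Exponentials and high integer powers isolate the perfect matchings without any differencing.

\section{\ldots to Entropies and Divergences}\label{sec:queries}

\begin{table}[ht]
\centering
\caption{\textbf{\emph{Queries.}} The integer $k\ge2$ and the real $\alpha\ne1$ are fixed, $S$ is the intersection of the supports of $p$ and $q$, and $p_\X,p_\Y$ are the marginal circuits of $p(\X,\Y)$.}
\label{tab:queries}
\resizebox{\textwidth}{!}{%
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lllll}
\toprule
Query & Definition & Inputs & Time & \#P-hard already for\\
\midrule
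Cross entropy & $-\int p\log q$ & Cmp, $q$ Det & $\bigO(|p||q|)$ & cube mixtures\\
Shannon entropy & $H(p)=-\int p\log p$ & Sm, Dec, Det & $\bigO(|p|)$ & cube mixtures\\
R\'enyi entropy & $\frac1{1-k}\log\int p^k$ & SD & $\bigO(|p|^k)$ & Sm, Dec inputs\\
 & $\frac1{1-\alpha}\log\int p^\alpha$ & Sm, Dec, Det & $\bigO(|p|)$ & cube mixtures, $\alpha\notin\{1,2,\dots\}$\\
Mutual information & $\int p\log\frac{p}{p_\X p_\Y}$ & Sm, Dec; $p,p_\X,p_\Y$ Det & $\bigO(|p|)$ & Det cube mixtures\\
Kullback--Leibler & $\int_Sp\log\frac pq$ & Cmp, Det & $\bigO(|p||q|)$ & cube mixtures\\
R\'enyi divergence & $\frac1{1-k}\log\int_Sp^kq^{1-k}$ & Cmp, $p$ SD, $q$ Det & $\bigO(|p|^k|q|)$ & cube mixtures\\
 & $\frac1{1-\alpha}\log\int_Sp^\alpha q^{1-\alpha}$ & Cmp, Det & $\bigO(|p||q|)$ & cube mixtures\\
Itakura--Saito & $\int_S\bigl(\frac pq-\log\frac pq-1\bigr)$ & Cmp, Det, $S$ bounded & $\bigO(|p||q|)$ & cube mixtures\\
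Cauchy--Schwarz & $-\log\bigl(\int pq\big/\sqrt{\int p^2\int q^2}\bigr)$ & Cmp, SD & $\bigO(|p|^2+|q|^2)$ & SD, Det inputs\\
Squared loss & $\int(p-q)^2$ & Cmp, SD & $\bigO(|p|^2+|q|^2)$ & SD, Det inputs\\
\bottomrule
\end{tabular}}
\end{table}

\begin{theorem}[Queries]\label{thm:queries}
Each query in Table~\ref{tab:queries} can be answered under the listed conditions in the listed time, and is \#P-hard in the setting of the last column.
\end{theorem}

\paragraph{Hypotheses.}
We write SD explicitly in four rows where the tables of~\cite{atlas} leave it implicit. For sums, the Cauchy--Schwarz divergence and the squared loss, it appears in the formal statements of that paper. For the R\'enyi divergence of integer order, it is used in the proof there. It cannot be omitted: with $q=1$, that query is the R\'enyi entropy, which is \#P-hard without SD.

\paragraph{Stronger entries.}
In~\cite{atlas}, deterministic sums are listed as NP-hard. Entropy and mutual information are shown to be coNP-hard, using circuits that are not SD. Here all three are \#P-hard on SD inputs. The reductions in~\cite{atlas} for real powers and R\'enyi entropies use the exponent $-1$, and the one for R\'enyi divergences uses order $2$. Ours cover each fixed exponent listed in the tables.

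\section{Discussion and conclusions}

The atlas follows from one counting problem and a few identities. The main saving is Lemma~\ref{lem:diff}, which replaces separate arguments for reciprocals, logarithms and entropy.

The closest later work is that of Wang et al.~\cite{wang}, who organize tractable operations over semirings into aggregation, products and elementwise maps. The power construction below is that of~\cite{atlas}, and is a case of their mapping theorem. The product recursion goes back to~\cite{pd,shen,atlas}. It is also well known that scopes following a common variable tree~\cite{pd} are nested or disjoint; Lemma~\ref{lem:cross} turns this property into a characterization. Computing entropies by carrying a derivative through a computation is the idea of the expectation semiring~\cite{eisner}, which Cortes et al.~\cite{cortes} applied to unambiguous automata. Here it removes the need for the support-matched products of~\cite{atlas,wang}.

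Several ingredients of the reductions are also borrowed. Splitting a permutation matrix into a row condition and a column condition is classical~\cite{kmw,ajs}. It replaces the variable-copying gadget that~\cite{atlas} adapts from~\cite{khosravi}. Taking a power of the sum of two incompatible circuits, amplifying a count of satisfied constraints by a high power, and adding a selector variable for mutual information all appear in~\cite{atlas}. The prime encoding is the standard one for Subset Product~\cite{gj}, and counting minimizers is a case of algebraic model counting~\cite{amc}. For total variation distance, Bhattacharyya et al.~\cite{tv} isolate a level set by subtracting two oracle answers, and Feng et al.~\cite{feng} prove \#P-hardness on cube mixtures.

Like those of~\cite{atlas}, our lower bounds are complexity-theoretic. Unconditional size bounds for Boolean analogues of some of these operations are collected and extended in~\cite{zoo}.

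\appendix

\section{Tools and Gadgets}

\subsection{Scopes that do not cross}\label{app:scopes}

Let $u$ and $v$ be decomposable products with the same scope, and suppose the scopes of their factors do not cross. The maximal sets among these scopes partition $\phi(u)$ into at least two \emph{blocks}. Each block is a union of factor scopes on both sides, and is the scope of a single factor on at least one side.

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
Both directions are by induction on $|\X|$, and are trivial for one variable.

Suppose no scopes cross. Regroup two products of equal scope into one block and the rest. The only scope this can add to a half is its full variable set, which crosses nothing inside it. Corresponding halves are therefore compatible by induction.

Conversely, let the circuits be compatible. Take units $a$ and $b$, one from each, whose scopes intersect and differ from $\X$. On a path from the output to $a$, the last unit of scope $\X$ is a product $u$, by smoothness. Define $v$ likewise for $b$, and regroup them as $u_1u_2$ and $v_1v_2$. Since $\phi(a)$ meets $\phi(b)$, the units $a$ and $b$ belong to $u_i$ and $v_i$ for the same $i$. By induction their scopes do not cross.
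\end{proof}

\subsection{Differentiating a circuit}

\begin{lemma}[Derivatives]\label{lem:der}
Let $p_t$ be a smooth, decomposable circuit with a fixed graph, whose weights and input functions are differentiable in $t$. At any given $t$, a smooth, decomposable circuit for $\partial_tp_t$ can be built in linear time from these and their derivatives.
\end{lemma}

\begin{proof}
Bracket all products into binary ones. Beside each unit $u$, add a unit $u'$ of the same scope. Differentiate input units directly, and put
\[
(u_1u_2)'=u_1'u_2+u_1u_2',\qquad
\Bigl(\sum_c\theta_c\,c\Bigr)'=\sum_c\theta_c'\,c+\sum_c\theta_c\,c'.
\]
Each new sum is smooth, and each new product splits its scope as an old one does.
\end{proof}

\subsection{Circuits for perfect matchings}

Counting the perfect matchings of a bipartite graph is \#P-complete~\cite{valiant}. Fix such a graph, with sides $L$ and $R$ of size $n\ge1$, with $m$ edges, and with $N$ perfect matchings. We may assume $N\ge1$, since this can be tested in polynomial time. Take one Boolean variable $x_e$ for each edge, and write $\Sigma F=\sum_{\x}F(\x)$. The indicator that exactly one selected edge meets the vertex $v$ is
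\[
g_v=\sum_{e\ni v}x_e\prod_{e'\ni v,\ e'\ne e}(1-x_{e'}).
\]
Define
\[
\ell=\prod_{v\in L}g_v,\qquad r=\prod_{v\in R}g_v,\qquad
s=\sum_{v\in L\cup R}g_v,\qquad h=2n-s.
\]

Each $g_v$ is a deterministic sum, and the edge sets at the vertices of one side partition the edges. Hence $\ell$ and $r$ are deterministic and, by Lemma~\ref{lem:cross}, each is SD. They take values in $\{0,1\}$, the sums $\Sigma\ell$ and $\Sigma r$ are easy to compute, and
\begin{equation}\label{eq:lr}
\Sigma(\ell r)=N.
\end{equation}

Padding products with factors $1$ makes $s$ a cube mixture. The function $h=\sum_v(1-g_v)$ is also a cube mixture of polynomial size. To see this, order the edges at $v$. Then $1-g_v$ is the cube ``no edge at $v$ is selected'' plus, for each pair $e<e'$, the cube ``$e$ and $e'$ are the first two selected edges at $v$''. We have $h=0$ on perfect matchings and $h\ge1$ elsewhere.

\subsection{Isolating the matchings}

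Call $W$ a \emph{filter} if $W=1$ on perfect matchings and $0\le W\le2^{-m-2}$ elsewhere. Then $N\le\Sigma W\le N+\frac14$, so rounding recovers $N$.

\begin{lemma}[Finite differences]\label{lem:diff}
Fix $f:(0,\infty)\to\mathbb R$ with $f^{(d)}(t)=ct^{-\beta}$ for some integer $d\ge0$ and constants $c\ne0$, $\beta>0$. Then computing $\Sigma f(p)$ is \#P-hard for everywhere positive cube mixtures $p$.
\end{lemma}

\begin{proof}
For $y\ge0$, applying the fundamental theorem of calculus $d$ times gives
\[
D(y):=\sum_{j=0}^d(-1)^{d-j}\binom dj f(1+j+y)
=c\int_{[0,1]^d}(1+y+t_1+\dots+t_d)^{-\beta}\,\mathrm dt,
\]
with no integration when $d=0$. Thus $D(0)/c\ge(d+1)^{-\beta}$, while $0<D(y)/c\le K^{-\beta}$ for $y\ge K>0$. Choose $K=(d+1)\,2^{(m+2)\lceil1/\beta\rceil}$, an integer of $\bigO(m)$ bits. Then $D(Kh)/D(0)$ is a filter. Its sum is a fixed linear combination of the $d+1$ numbers $\Sigma f(1+j+Kh)$, and each $1+j+Kh$ is a positive cube mixture.
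\end{proof}

The lemma applies to the following functions:
\begin{equation}\label{eq:list}
\begin{array}{c|cccc}
f(t)&\log t&t\log t&t-\log t-1&t^\alpha,\ \alpha\notin\{0,1,2,\dots\}\\\hline
d&1&2&2&\max(0,\lceil\alpha\rceil)\\
\beta&1&1&2&d-\alpha
\end{array}
\end{equation}

\section{Operations: Proof of Theorem~\ref{thm:ops}}

\subsection{Sums}

\hard Assign the first $2n$ primes $\pi_v$ to the vertices, and let $\deg_\x(v)$ count the selected edges at $v$. Put
\[
w(\x)=\prod_v\pi_v^{\deg_\x(v)-1}=\prod_v\pi_v^{-1}\prod_{e=\{u,v\}}(\pi_u\pi_v)^{x_e}.
\]
Both $w$ and $1/w$ are single products of input units, so they are deterministic, SD and compatible. We have $w+1/w\ge2$, with equality exactly when $w=1$. By unique factorization, this happens exactly on perfect matchings.

Given a deterministic, decomposable circuit for $w+1/w$, smooth it. For each unit, compute its least nonzero absolute value $\mu$ and the number $\nu$ of assignments to its scope that attain it. Use $(\infty,0)$ for a unit that vanishes identically. At an input unit, inspect its two values. At a product, multiply the pairs coordinatewise. At a sum, minimize $|\theta_c|\mu_c$ over the summands of nonzero weight and add the counts $\nu_c$ of the minimizers; this is correct because the supports are disjoint. The output unit yields $(2,N)$.

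\easy Place a new sum unit above $p$ and $q$. This adds no product, so it preserves decomposability. For circuits over the same variables it adds no scope, so the SD claim follows from Lemma~\ref{lem:cross}.

\subsection{Products}\label{app:prod}

\hard This is~\eqref{eq:lr}.

\easy A \emph{piece} of a unit $a$ is $a$ itself or, if $a$ is a product, the product of two or more of its factors. We multiply pairs $(u,v)$ of pieces, one from each circuit, that have equal scopes and of which at least one is a whole unit. Start with the two output units and cache all results.
\begin{enumerate}
\item If one piece is a sum, say $u=\sum_c\theta_c\,c$, return $\sum_c\theta_c\,(c\,v)$.
\item If both are input units, return the input unit $uv$.
\item Otherwise both are products, because a product has at least two variables and an input unit has one. Return $\prod_B(u_B\,v_B)$. Here $B$ ranges over the blocks of Section~\ref{app:scopes}, and $u_B,v_B$ collect the factors with scope inside $B$.
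\end{enumerate}
Each recursive call is again on a pair of the stated kind. The result is smooth and decomposable, and it computes $pq$.

A pair of pieces of units $a$ and $b$ has scope $\phi(a)\cap\phi(b)$, because one piece is whole. The pair is therefore determined by $(a,b)$. It costs $\bigO((1+i_a)(1+i_b))$ to process, where $i_a,i_b$ are the in-degrees. Summing over $(a,b)$ gives $\bigO(|p||q|)$.

Every scope of the result is a scope of $p$ or of $q$. If both are SD, Lemma~\ref{lem:cross} shows that the result is SD and compatible with both. If both are deterministic, so is each sum in rule~1, because multiplying by $v$ cannot enlarge a support.\footnote{The appendix of~\cite{atlas} also allows different variable sets, with compatibility required only on the shared variables. In that case, intersect all scopes with the shared set. Before applying a rule, set aside the factors that contain no shared variable and attach them unchanged to the result. Each $(a,b)$ then accounts for at most four pairs, and the argument is otherwise the same.}

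\subsection{Powers and Quotients}\label{app:pow}

\hard The circuit $\ell+r$ is smooth and decomposable. It equals $2$ on the perfect matchings and $0$ or $1$ elsewhere. For each integer $k\ge2$, we can therefore read $N$ from
\[
\Sigma(\ell+r)^k=\Sigma\ell+\Sigma r+(2^k-2)N.
\]
If $k$ is part of the input, take $k=2n(m+2)$. Then $(s/2n)^k$ is a filter, since $(1-\frac1{2n})^k\le e^{-m-2}$. In particular, powers of SD circuits cannot be computed in time polynomial in $|p|$ and $k$ unless $\mathrm P=\mathrm{NP}$.

For $\alpha\notin\{0,1,2,\dots\}$, use~\eqref{eq:list}. For $\alpha=0$, use $\Sigma h^0=2^m-N$. The case $\alpha=-1$ is a quotient with numerator $1$ and a nowhere vanishing denominator.

\easy If $p$ is SD, multiply by $p$ repeatedly. Each intermediate circuit has only scopes of $p$, so it is SD and compatible with $p$. This builds $p^k$ in time $\bigO(|p|^k)$ and preserves determinism.

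If $p$ is deterministic, raise every weight and input function to the power $\alpha$. Restricted powers commute with products. They also satisfy $(\sum_c\theta_c\,c)^\alpha=\sum_c\theta_c^\alpha c^\alpha$ whenever at most one term is nonzero. By induction, each unit $u$ now computes $u^\alpha$. The graph, scopes and supports are unchanged, so all structural properties persist.

For a quotient, build $q^{-1}$ in this way and multiply it by $p$.

\subsection{Logarithms}

\hard Use~\eqref{eq:list}.

\easy We have $\log p=\partial_tp^t|_{t=0}$, including outside the support, where both sides vanish. Apply Lemma~\ref{lem:der} to the circuit for $p^t$ from Section~\ref{app:pow}.

\subsection{Exponentials}

\hard For $K=m+2$, the function $e^{-2nK}\exp(Ks)=e^{-Kh}$ is a filter, and $Ks$ is a cube mixture.

\easy For a linear circuit, $\exp(\theta_0+\sum_i\theta_iX_i)=e^{\theta_0}\prod_ie^{\theta_iX_i}$. Absorbing the constant into one factor leaves a single product of input units, which is SD. \qed

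\section{Queries: Proof of Theorem~\ref{thm:queries}}

\subsection{Shannon and R\'enyi Entropies}

\hard For the Shannon entropy, use $t\log t$ in~\eqref{eq:list}. A R\'enyi entropy determines $\Sigma p^k$ or $\Sigma p^\alpha$, and Section~\ref{app:pow} shows that these sums are hard in the stated settings. The sums used there are at most exponential in the input length, so polynomially many bits of their logarithms suffice.

\easy Integrate $-\partial_tp^t|_{t=1}$, $p^k$ or $p^\alpha$, using Section~\ref{app:pow} and Lemma~\ref{lem:der}.

\subsection{Mutual Information}

Expanding the logarithm shows that the mutual information equals $H(p_\X)+H(p_\Y)-H(p)$, whether or not $p$ is normalized.

\hard Given a cube mixture $q=\sum_i\theta_ic_i$, let $p(\x,\y)=\sum_i\theta_i\,c_i(\x)\,[\y=i]$, where $\y$ encodes the index in binary. This is a deterministic cube mixture, so $H(p)$ is tractable. So is $H(p_\Y)$, since the nonzero values of $p_\Y$ are the numbers $\theta_i\Sigma c_i$. The mutual information therefore yields $H(p_\X)=H(q)$, which is \#P-hard.

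\easy The three circuits are smooth, decomposable, deterministic and of size $\bigO(|p|)$. Compute their entropies.

\subsection{Cross Entropy and Divergences}

\hard With $p=1$ and $q>0$, the cross entropy and the Kullback--Leibler divergence both equal $-\Sigma\log q$. With $q=1$ and $p>0$, the Itakura--Saito divergence equals $\Sigma(p-\log p-1)$. All three are hard by~\eqref{eq:list}.

For a R\'enyi divergence of order $\alpha\notin\{1,2,\dots\}$, take $q=1$ to recover $\Sigma p^\alpha$. For integer order $k\ge2$, take $p=1$ to recover $\Sigma q^{1-k}$. Both sums are hard on cube mixtures by Section~\ref{app:pow}.

By~\eqref{eq:lr}, the Cauchy--Schwarz divergence of $\ell$ and $r$ is $-\log\bigl(N/\sqrt{\Sigma\ell\cdot\Sigma r}\bigr)$, and their squared loss is $\Sigma\ell+\Sigma r-2N$. Each determines $N$.

\easy The graph built in Section~\ref{app:prod} does not depend on the weights or input functions. Lemma~\ref{lem:der} therefore applies to products of powers. With $G_t=p^tq^{-t}$, the cross entropy, Kullback--Leibler divergence and Itakura--Saito divergence are, respectively,
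\[
-\int\partial_t(p\,q^t)\big|_{t=0},\qquad
\int\partial_t(p^{1+t}q^{-t})\big|_{t=0},\qquad
\int\bigl(G_1-\partial_tG_t\big|_{t=0}-G_0\bigr).
\]
Each integrand vanishes outside $S$. Under the listed conditions, it is a smooth, decomposable circuit built in time $\bigO(|p||q|)$.

For the R\'enyi divergences, build the two powers as in Section~\ref{app:pow}. They have only scopes of $p$ and of $q$, respectively, so they are compatible. Multiplying and integrating takes time $\bigO(|p|^k|q|)$ or $\bigO(|p||q|)$.

Finally, the Cauchy--Schwarz divergence and the squared loss are functions of $\int p^2$, $\int pq$ and $\int q^2$. Section~\ref{app:prod} gives these in time $\bigO(|p|^2+|p||q|+|q|^2)=\bigO(|p|^2+|q|^2)$. \qed

\end{document}
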